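\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\begin{document}

\title{A Short Proof of the Price of Anarchy Bound for\\
Strategic Grading with Uniform Abilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A school can improve the average placement of its graduates by giving one grade to students of different abilities, and this makes the matching of students to jobs less efficient. Beyhaghi, Dikkala and Tardos measured the loss in the grading game of Ostrovsky and Schwarz. When the aggregate ability distribution is uniform and a match is worth the product of ability and job quality, both nonnegative, they bounded the price of anarchy by $1.36$. Their proof rests on a geometric construction of the connected equilibrium. Under the same assumptions on abilities and welfare, we give a one-page proof that uses only a family of deviations and an elementary covariance identity. It improves the bound to $1.24$ and applies to every equilibrium, connected or not. We also exhibit non-connected equilibria whose welfare ratio approaches $(1+\sqrt2)/2>1.20$.
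\end{abstract}

\section{Introduction}

We study the welfare of a market in which graduates are matched to jobs through their transcripts. Three preferences drive the outcome:
\begin{itemize}
\item employers rank candidates by expected ability,
\item students rank jobs by quality,
\item each school cares about the average quality of its graduates' jobs.
\end{itemize}
The first two push the market toward the efficient matching, in which abler students hold better jobs. The third works against it. When a school gives strong and weak students a common grade, the weak ones may gain more than the strong ones lose, and employers can no longer tell the two groups apart.

Ostrovsky and Schwarz \cite{OS} modeled this as a game among infinitesimal schools. They described its \emph{connected} equilibria, those in which every grade strictly between the lowest and the highest has a neighborhood of grades all issued by one school. Beyhaghi, Dikkala and Tardos \cite{BDT} asked how much welfare is lost. Their main theorem \cite[Theorem~4.2]{BDT} says that if aggregate abilities are uniform, and a student of ability $a\ge0$ in a job of quality $q\ge0$ produces welfare $aq$, then the price of anarchy is at most $1.36$. In this paper we prove that theorem without finding the equilibrium.

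\medskip
\noindent{\bf Our results}\\
We assume throughout that the aggregate ability distribution is uniform. The distributions of individual schools are otherwise arbitrary. Section~\ref{sec:prelim} gives the model and the covariance identity. Section~\ref{sec:general} recalls, for comparison, the factor $2$ bound of \cite{BDT} for more general welfare functions. It is not used later.

In Section~\ref{sec:static} we show that, for welfare $aq$, every equilibrium of the grading game loses at most a $1/(3\sqrt3)$ fraction of the optimal welfare. The price of anarchy is therefore below $1.24$. The proof tests the equilibrium against one kind of deviation: a school picks a target grade $t$ and lifts its students graded below $t$ up to $t$, by leaving some of the weaker ones behind. Since this does not pay, grades must be spread out wherever job qualities are. The covariance identity converts that spread into welfare.

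In the appendix we construct equilibria, again for welfare $aq$, whose welfare ratio tends to $(1+\sqrt2)/2$. The worst ratio over all equilibria thus lies between $1.207$ and $1.239$. These examples are not connected, so they give no lower bound for connected equilibria.

\medskip
\noindent{\bf Related work}\\
The closest work is \cite{BDT}, which contains the only earlier proof of the $1.36$ bound that we know. That proof takes from \cite{OS} the convexity of the connected equilibrium and its construction by a rotating ray. It splits the equilibrium into linear and fully informative pieces, constrains the job distribution on a linear piece by an induction over the crossings of the truthful mapping with the diagonal, and then treats an extremal problem under that constraint. It assumes connectedness, and that the truthful mapping has finitely many convex and concave parts. Our proof uses none of these steps and neither assumption.

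Our tools are familiar from other settings. Pooling types so that their mean just reaches a target is the basic signal of Bayesian persuasion \cite{KG}. Bounding the price of anarchy by summing deviation inequalities is standard; see Roughgarden \cite{R}. Banerjee, Munagala, Shen and Wang \cite{BMSW} construct deviating signals to obtain a constant price of anarchy in a different disclosure game, where a principal selects among finitely many agents. The covariance identity is a form of the fact that the identity minus Hardy's averaging operator is an isometry of $L^2(0,\infty)$ \cite{BHS,KMP}. We include its proof.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{OS,BDT}. There is a unit mass of students and a unit mass of jobs. The ability $A$ of a random student is uniform on $[0,1]$. Job qualities have a distribution function $\mu$ with positive density on $[0,1]$. We write $y(u)=\mu^{-1}(u)$ for the quality of the job of \emph{rank} $u\in[0,1]$. The function $y$ is increasing, and positive on $(0,1]$. It is the truthful mapping, called $Q_T$ in \cite{BDT}.

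An assignment gives the random student a job of rank $U$, where $U$ is uniform on $[0,1]$. Let
\[
x(u)=\E[A\mid U=u]
\]
be the expected ability of the student hired at rank $u$, so that $\int_0^1x=\frac12$. We call the assignment \emph{sorted} if $x$ is nondecreasing.

\begin{definition}
Given nonnegative nondecreasing functions $f$ and $g$, the \emph{social welfare} of an assignment is $\SW=\E[f(y(U))\,g(A)]$. We write $\OPT$ for the welfare of the truthful assignment $U=A$, which is optimal by the rearrangement inequality. The \emph{price of anarchy} of a game is the supremum of $\OPT/\SW$ over its equilibria.
\end{definition}

When $f$ and $g$ are the identity,
\begin{equation}\label{eq:welfare}
\OPT=\int_0^1u\,y(u)\,du,\qquad \SW=\int_0^1x(u)\,y(u)\,du .
\end{equation}

\paragraph{Other ranges}
Upper bounds for welfare $aq$ carry over to any bounded nonnegative ranges of abilities and qualities. Indeed, mapping $[0,1]$ onto these ranges by increasing affine maps preserves equilibria. It multiplies $\OPT$ and $\SW$ by a common positive factor and adds a common nonnegative constant, which cannot increase their ratio.

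\paragraph{Schools and grades}
Schools are infinitesimal and come in finitely many types, each with its own ability distribution. We write $\E_i$ for expectation over a student from a school of type $i$. Thus $\E$ is the average of the $\E_i$, weighted by the masses of the types. A grade is identified with the mean ability of the students who receive it. Accordingly, a \emph{transcript structure} for type $i$ is a possibly randomized rule that gives each student a grade $X\in[0,1]$ with
\[
\E_i[A\mid X]=X .
\]

\paragraph{The grading game}
Once the transcript structures are chosen, students are matched to jobs in order of their grades, with ties broken at random. So a student with grade $t$ gets a job whose rank is uniform between $\Pr[X<t]$ and $\Pr[X\le t]$, and equal to their common value if they coincide. This rule applies to every $t\in[0,1]$, whether or not other students have that grade. The \emph{desirability mapping} $Q(t)\ge 0$ is the expected quality of that job. The resulting assignment is sorted: we may take $x$ to be the quantile function of $X$, and then $X=x(U)$ almost surely.

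A single school is too small to affect $Q$, which leads to the following notion.

\begin{definition}\label{def:eq}
A profile of transcript structures is an \emph{equilibrium} if $\E_i[Q(X)]\ge\E_i[Q(X')]$ for every type $i$ and every transcript structure $X'$ for that type, with $Q$ held fixed.
\end{definition}

\paragraph{Running averages}
For a function $h$ on $[0,1]$ and $u>0$, let $\bar h(u)=\frac1u\int_0^uh$.

\begin{lemma}\label{lm:cov}
For bounded measurable functions $h$ and $k$ on $[0,1]$,
\[
\int_0^1hk-\int_0^1h\int_0^1k=\int_0^1(h-\bar h)(k-\bar k).
\]
\end{lemma}

\begin{proof}
The function $u\mapsto\int_0^uhk-\frac1u\int_0^uh\int_0^uk$ is locally Lipschitz on $(0,1]$ and tends to $0$ as $u\to0$. Its derivative is $hk-h\bar k-\bar hk+\bar h\bar k$ almost everywhere.
\end{proof}

\section{General Setting}\label{sec:general}

Sorting alone secures half of the optimal welfare, whatever the schools do. The following bound and its argument are from \cite[Theorem~3.2]{BDT}.

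\begin{theorem}\label{thm:two}
Let aggregate abilities be uniform, let $f$ and $g$ be nonnegative and nondecreasing, and let $g$ be concave. Then every sorted assignment has $\SW\ge\OPT/2$.
\end{theorem}

\begin{proof}
Concavity and $g(0)\ge0$ give $g(a)\ge a\,g(1)$. A nondecreasing function is at least its running average, so Lemma~\ref{lm:cov}, applied to $x$ and $f\circ y$, gives the middle inequality in
\[
\SW\ \ge\ g(1)\int_0^1x(u)f(y(u))\,du\ \ge\ \frac{g(1)}2\int_0^1f(y(u))\,du\ \ge\ \frac{\OPT}2 .\qedhere
\]
\end{proof}

In \cite{BDT} this is also applied to markets where employers may hire before grades appear. Equilibria there are sorted as well, since an employer with a better job and a worse hire than a rival would make an offer to the rival's hire instead.

\section{Fully Strategic Grading}\label{sec:static}

We now take $f$ and $g$ to be the identity and bring in the incentives of the schools. Our main theorem contains the $1.36$ bound of \cite{BDT}.

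\begin{theorem}\label{thm:main}
Let aggregate abilities be uniform, and let $f$ and $g$ be the identity. Then every equilibrium of the grading game satisfies
\[
\SW\ \ge\ \Bigl(1-\frac1{3\sqrt3}\Bigr)\OPT .
\]
In particular, the price of anarchy is at most $3\sqrt3/(3\sqrt3-1)<1.24$.
\end{theorem}

For $u\in(0,1)$, let
\[
\delta(u)=1-\frac{\bar y(u)}{y(u)}\in[0,1]
\]
be the fraction by which the jobs below rank $u$ fall short, on average, of the job at rank $u$. The key lemma says that such a gap in job qualities forces a gap in grades.

\begin{lemma}\label{lm:spread}
If aggregate abilities are uniform, then in every equilibrium and for every $u\in(0,1)$,
\[
x(u)-\bar x(u)\ \ge\ \frac u2\,\delta(u)^2 .
\]
\end{lemma}

Here is the idea. If the grades below rank $u$ were all close to $x(u)$, schools could lift nearly all of these students past rank $u$ by leaving a few weak ones behind. Few are needed because abilities, unlike grades, cannot bunch together. The move would be profitable unless the jobs these students already hold were nearly as good as $y(u)$.

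\begin{proof}
We have $x(u)<1$, because grade $1$ requires ability $1$. Fix $t\in(x(u),1)$, let $B=\{X<t\}$, and let $p=\Pr[B]$. The students in $B$ hold the jobs with ranks in $[0,p]$, and so
\begin{equation}\label{eq:ranks}
p\ge u,\qquad \E[Q(X)\one_B]=\int_0^py,\qquad Q(t)\ge y(p).
\end{equation}

\emph{The deviation.} Write $z_+=\max(z,0)$. For each type $i$,
\[
0\le\E_i[(t-X)_+]=\E_i[(t-A)\one_B]\le\E_i[(t-A)_+\one_B].
\]
Hence there is $\theta_i\in[0,1]$ such that, if the school puts each student of $B$ with $A<t$ into a set $D$ with probability $\theta_i$, then
\begin{equation}\label{eq:balance}
\E_i[(t-A)\one_D]=\E_i[(t-A)\one_B]=\E_i[(t-X)_+].
\end{equation}
Define a new grade $X'$ to be $t$ on $B\setminus D$, the true ability $A$ on $D$, and the old grade $X$ outside $B$. Within each of these three groups the mean ability given $X'$ equals $X'$. This follows from \eqref{eq:balance} for the first group, is trivial for the second, and holds for the third because $B$ is determined by $X$. So $X'$ is a transcript structure.

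\emph{Equilibrium makes $D$ large.} Let $d=\Pr[D]$. Average the inequalities $\E_i[Q(X)]\ge\E_i[Q(X')]$ over the types, and cancel the students outside $B$. By \eqref{eq:ranks} and $Q\ge0$ we get $\int_0^py\ge(p-d)\,y(p)$. As $y$ is increasing and $p\ge u$,
\[
d\ \ge\ \int_0^p\Bigl(1-\frac{y(v)}{y(p)}\Bigr)dv\ \ge\ \int_0^u\Bigl(1-\frac{y(v)}{y(u)}\Bigr)dv\ =\ u\,\delta(u).
\]

\emph{A large $D$ makes grades spread out.} All students in $D$ have $A<t$, and by uniformity at most a mass $s$ of them have $A\ge t-s$. Averaging \eqref{eq:balance} over the types therefore gives
\[
\E[(t-X)_+]=\int_0^\infty\Pr[D\cap\{t-A>s\}]\,ds\ \ge\ \int_0^d(d-s)\,ds=\frac{d^2}2\ \ge\ \frac{u^2\delta(u)^2}2 .
\]
As $t$ decreases to $x(u)$, the left side tends to $\int_0^u(x(u)-x(v))\,dv=u\,(x(u)-\bar x(u))$. Dividing by $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lm:cov} to $h(u)=u-x(u)$, whose integral is $0$, and to $k=y$, for which $y-\bar y=y\delta\ge0$. By \eqref{eq:welfare} and Lemma~\ref{lm:spread},
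\begin{align*}
\OPT-\SW&=\int_0^1\Bigl(\frac u2-\bigl(x(u)-\bar x(u)\bigr)\Bigr)\,y(u)\,\delta(u)\,du\\
&\le\int_0^1u\,y(u)\,\frac{\delta(u)-\delta(u)^3}2\,du\ \le\ \frac{\OPT}{3\sqrt3}.
\end{align*}
The last step holds because the maximum of $z-z^3$ on $[0,1]$ is $2/(3\sqrt3)$, attained at $z=1/\sqrt3$.
\end{proof}

\appendix

\section{A lower bound example for the price of anarchy}

The example below shows that the bound on the price of anarchy in Theorem~\ref{thm:main} cannot be lowered below $(1+\sqrt2)/2\approx1.207$. Its equilibria are not connected, unlike those behind the $1.07$ lower bound of \cite{BDT}.

\begin{example}
Let $m=\sqrt2-1$, take a small $\epsilon>0$ and an integer $n\ge1$, and put
\[
t=\frac{1+m^2}2-(1-m)\epsilon,\qquad H=t+2\epsilon .
\]
For small $\epsilon$ we have $m<t<H<1$. Schools of type 1 enroll the students with abilities in $[t-m,t]$, and schools of type 2 enroll all the others. By the choice of $t$, the mean ability in type 2 is $s=t+\epsilon$. Its variance $\sigma^2$ stays bounded away from $0$ as $\epsilon\to0$, so we may assume $\epsilon\le\sigma^2$. Job qualities are given by
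\[
y(u)=\frac tH\Bigl(\frac um\Bigr)^n\quad\text{for }u\le m,\qquad
y(u)=\frac1H\Bigl(t+2\epsilon\,\frac{u-m}{1-m}\Bigr)\quad\text{for }u\ge m .
\]

Type 1 grades truthfully. Type 2 gives a student of ability $a$ the grade $s+\epsilon Z$, where $Z\in[-1,1]$ is drawn with density $\frac12\bigl(1+\epsilon z(a-s)/\sigma^2\bigr)$. Across type 2 students, $Z$ is uniform and $\E_2[A\mid Z]=s+\epsilon Z$. So this is a transcript structure, and its grades are uniform on $[t,H]$. The desirability mapping is $0$ below $t-m$ and $1$ above $H$, and in between
\[
Q(z)=\frac tH\Bigl(\frac{z-t+m}m\Bigr)^n\quad\text{on }[t-m,t],\qquad
Q(z)=\frac zH\quad\text{on }[t,H].
\]

This profile is an equilibrium. A school of type 1 can issue grades only in $[t-m,t]$, where $Q$ is convex, so truthful grading is optimal by Jensen's inequality. Since $Q(z)\le z/H$ on all of $[0,1]$, a school of type 2 can obtain at most $s/H$, and it does obtain this value. The equilibrium is not connected, because no school issues grades on both sides of $t$.

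Let $\epsilon\to0$ and $n\to\infty$. Then $y(u)\to0$ for $u<m$, while $y(u)\to1$ and $x(u)\to(1+m^2)/2$ for $u>m$. By \eqref{eq:welfare} and bounded convergence,
\[
\frac{\OPT}{\SW}\ \longrightarrow\ \frac{(1-m^2)/2}{(1-m)(1+m^2)/2}=\frac{1+m}{1+m^2}=\frac{1+\sqrt2}2 .
\]
\end{example}

\end{document}
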